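\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\def\uE{{\mathbb E}}
\def\uW{{\mathbb W}}
\def\one{{\bf 1}}
\def\cV{{\cal V}}
\def\cZ{{\cal Z}}
\newtheorem{mytheorem}{\bf Theorem}
\newtheorem{mylemma}{\bf Lemma}
\newtheorem{mycor}{\bf Corollary}

\begin{document}

\title{Framed Fast Retrial Asymptotically Minimizes Mean Delay Among
Acknowledgment-Based Strategies for Poisson Loads up to 0.36}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2-step random access for machine-type communication (MTC), the
access delay is determined by what a device does after a collision.
Fast retrial re-transmits at once with a random preamble, and it is
natural to ask whether backoff, preamble partitioning, or correlated
preamble hopping can do better. In this paper, we consider a collision
channel with $L$ preambles, Poisson arrivals of $\rho$ packets per
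preamble per slot from an unbounded population, and all strategies in
which a device uses a common clock and its own acknowledgments, and
sends at most one preamble per slot. For every $L$ and every
$\rho\le0.36$, which covers about $98\%$ of the ALOHA range
$\rho<1/e$, we prove that the mean delay is at least
$\exp(-\uW_0(-\rho))$ slots, where $\uW_0$ is the Lambert W function.
We also prove that fast retrial, run in frames with a rarely used
overflow procedure, delivers every packet and attains this value as
$L\to\infty$. Thus, an expression previously obtained for fast retrial
from an independence approximation is an exact limit for the whole
class of strategies. The main tool is a new correlation inequality for
increasing events, which holds with equality for independent events.
\end{abstract}

\begin{IEEEkeywords}
Multichannel ALOHA; Fast Retrial; Minimum Access Delay; Correlation
Inequality
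\end{IEEEkeywords}

\section{Introduction} \label{S:Intro}

In machine-type communication (MTC), many devices occasionally have a
short packet for a base station (BS). With 2-step random access, a
device sends its packet together with one of $L$ shared preambles and
then learns whether the packet has been received. Since no grant is
needed, the access delay is mainly caused by collisions and by the way
they are resolved.

Fast retrial \cite{YJChoi06} \cite{Mutairi13} resolves a collision by
trying a new random preamble in the following slot. In \cite{Choi20},
it is adopted for delay-sensitive 2-step access. Under the
approximation that devices transmit independently, the success
probability of a transmission in a large system is found there to be
\begin{equation}
\tilde p(\rho)=\exp(\uW_0(-\rho)),
\label{EQ:p}
\end{equation}
where $\rho$ is the arrival rate per preamble. Hence, a packet contends
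for $1/\tilde p(\rho)$ slots on average. The same operating point
appears in the analysis of buffered ALOHA with backoff \cite{Dai12}.

These studies evaluate given strategies. They do not tell us whether
fast retrial is the right one. A comparison is simple if all attempts
are spread uniformly over a large pool, since only the number of
transmitters then matters (see, e.g., the benchmark in
\cite{Galinina17}). However, a device also knows \emph{where} it
collided. Devices that collided on one preamble can move to a small set
of preambles associated with it. If exactly two of them share two
preambles, each preamble carries one transmission on average and
succeeds with probability $1/2$, rather than $1/e$. With broadcast
feedback, splitting algorithms use this effect to reach a throughput of
$0.487$ \cite{Gallager85}. The question is whether some of the gain
survives when each device only hears its own acknowledgment (ACK). An
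independence approximation cannot answer this, because such strategies
are designed to create dependence.

The closest rigorous results on ACK-based strategies concern a single
channel. In \cite{GJKP04}, ACK-based protocols are shown to be unstable
at rates of at least $0.531$. Backoff protocols, which do not use a
clock, are unstable at every positive rate \cite{GL26}. With a common
clock, a finite mean delay is possible at every rate below $1/e$
\cite{GMPS00}. To our knowledge, the minimum mean delay has not been
determined at any positive load, even for a large number of channels.

In this paper, we determine it for Poisson arrivals from an unbounded
population on a collision channel. Let $D^*(L,\rho)$ be the infimum of
the mean delay over all ACK-based strategies with a common clock and at
most one transmission per packet per slot, and let
\[
\rho^*=\tfrac56e^{-5/6}=0.3621\ldots,
\]
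which is to be compared with $1/e=0.3678\ldots$. For $0<\rho\le\rho^*$,
we prove that
\[
D^*(L,\rho)\ge\frac1{\tilde p(\rho)}\ \mbox{ for all $L$},\qquad
\lim_{L\to\infty}D^*(L,\rho)=\frac1{\tilde p(\rho)}.
\]
The limit is attained by a framed version of fast retrial. For
$\rho^*<\rho<1/e$, we only determine the minimum for large $L$ to
within a factor of $1.1$.

The lower bound rests on the fact that, once the random choices of the
packets are fixed, the event that a packet is still contending is
increasing in the set of arrivals. Harris' inequality \cite{Harris60}
then makes such events positively associated. This property alone does
not make independence the best case. For example, the fixed-point
indicators of a random permutation of three objects are positively
associated (see \cite{Kahn22}), but exactly one of them equals $1$ with
probability $1/2$, compared with $4/9$ for independent indicators with
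the same means. Gladkov \cite{Gladkov23} proved a stronger inequality
for product measures, which excludes this example. It is not tight for
three or more independent events, and so it does not give
\eqref{EQ:p}. We prove a strengthening that is tight for any number of
independent events.

Section~\ref{S:SM} defines the model and the class of strategies.
Section~\ref{S:Corr} proves the correlation inequality and applies it
to one preamble in one slot. Section~\ref{S:Delay} contains the lower
and upper bounds on delay, and Section~\ref{S:Con} lists what remains
open.

\subsubsection*{Notation}
We write $\uE[\cdot]$ for expectation and $\one(\cdot)$ for an
indicator. For $0\le\rho\le1/e$, $\gamma(\rho)=-\uW_0(-\rho)$ is the
solution of $\gamma e^{-\gamma}=\rho$ in $[0,1]$, so that
$1/\tilde p(\rho)=e^{\gamma(\rho)}$. A family of sets is increasing if
it is closed under taking supersets, and decreasing if it is closed
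under taking subsets.

\section{System Model} \label{S:SM}

There are $L\ge1$ preambles in each slot $t\in\{1,2,\ldots\}$, and both
steps of an access attempt fit in one slot. A pair consisting of a slot
and a preamble is called a \emph{resource}. A transmission succeeds if
and only if it is alone in its resource, and the packet then leaves.
There is no capture or interference cancellation.

The numbers of new packets at the beginnings of the slots are
independent Poisson variables with mean $\rho L$, and the system starts
empty. Each packet belongs to a different device. This is the
unbounded-population model for sporadic traffic used in
\cite{YJChoi06}. The load $\rho$ corresponds to $\lambda N/L$ in
\cite{Choi20}, where there are $N$ buffered devices with rate $\lambda$
each.

A device may use the clock, its arrival time, its past actions, private
randomness, and its own ACKs. Until it leaves, all its attempts have
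failed. Therefore, all its decisions can be drawn in advance, which
leads to the following definition. A \emph{schedule} specifies, for
each slot from the arrival onward, either silence or one preamble. An
\emph{ACK-based strategy} specifies an arbitrary distribution on
schedules for each arrival slot. Every packet draws its schedule
independently and follows it until its first success. The distributions
may depend on $L$ and $\rho$.

In fast retrial, the entries of a schedule are independent uniform
preambles. The definition also includes arbitrary backoff windows,
pools that depend on age or time, and any dependence between the
successive preambles of a packet.

The delay of a packet is the number of slots from its arrival to its
success, both included. It is infinite if the packet is never
delivered. Let $\Sigma_T$ be the sum of the delays of the packets that
arrive in slots $1,\ldots,T$. The mean delay is
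\[
\bar D=\limsup_{T\to\infty}\frac{\uE[\Sigma_T]}{\rho LT},
\]
and $D^*(L,\rho)$ is its infimum over all ACK-based strategies. We also
denote by $G_T$ and $S_T$ the expected numbers of transmissions and
successes, respectively, in slots $1,\ldots,T$, divided by $LT$.

\begin{mylemma} \label{L:mono}
Fix the arrival slots and schedules of finitely many potential packets.
If a packet transmits in a resource when the set of present packets is
$\omega$, it also does so for every $\omega'\supseteq\omega$.
\end{mylemma}
\begin{IEEEproof}
We show by induction on $t$ that a packet pending in slot $t$ under
$\omega$ is pending under $\omega'$. This is clear in its arrival slot.
If it remains pending after slot $t$ under $\omega$, it is either
silent in that slot or shares its preamble with another pending packet.
By the induction hypothesis, the same is true under $\omega'$.
\end{IEEEproof}

\section{Correlation and Single-Resource Analysis} \label{S:Corr}

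In this section, we bound the success probability of a resource by a
function of its mean number of transmissions, for all strategies at
once.

\subsection{A Correlation Inequality}

\begin{mytheorem} \label{T:corr}
Let $\omega$ be a random subset of a finite set, whose elements are
included independently. Let $A_1,\ldots,A_k$ be increasing events. Let
$C_i$ be the event that $A_i$ is the only one that occurs, let $B_i$ be
the event that none of $A_1,\ldots,A_i$ occurs, and let $B=B_k$. Then
\begin{equation}
\sum_{i=1}^k\Pr(C_i)\Pr(B_i)\le\Pr(B)(1-\Pr(B)).
\label{EQ:corr}
\end{equation}
Equality holds if the $A_i$ are independent.
\end{mytheorem}
\begin{IEEEproof}
Let $\omega'$ be an independent copy of $\omega$. Condition on
$I=\omega\cap\omega'$ and on the symmetric difference $U$ of $\omega$
and $\omega'$. Then $\omega=I\cup V$ and $\omega'=I\cup V^c$, where $V$
is a uniform random subset of $U$ and $V^c=U\setminus V$. Define
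\begin{align*}
\cV_i&=\{V\subseteq U: I\cup V\in C_i,\ I\cup V^c\in B_i\},\\
\cZ&=\{Z\subseteq U: I\cup Z\in B,\ I\cup Z^c\notin B\}.
\end{align*}
The two sides of \eqref{EQ:corr} are the expectations of
$2^{-|U|}\sum_i|\cV_i|$ and $2^{-|U|}|\cZ|$. Thus, it suffices to show
that $\sum_i|\cV_i|\le|\cZ|$. The $\cV_i$ are disjoint. Since $B$ is
decreasing, $\cZ$ is closed under taking subsets.

List the members of $\cV_1$, then those of $\cV_2$, and so on, with
each family in order of non-increasing cardinality. Denote the list by
$V_1,\ldots,V_n$. Let $r\le s$, so that $V_r\in\cV_i$ and
$V_s\in\cV_j$ with $i\le j$. We need two facts.

First, $V_r\setminus V_s\in\cZ$. The set $I\cup(V_r\setminus V_s)$ is
contained in $I\cup V_r\in C_i$, so it belongs to no $A_l$ with
$l\ne i$. It is also contained in $I\cup V_s^c\in B_j$, so it does not
belong to $A_i$. Hence, it belongs to $B$. On the other hand,
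$I\cup(V_r\setminus V_s)^c$ contains $I\cup V_s\in A_j$, so it does not
belong to $B$.

Second, $V_r\not\subseteq V_s$ if $r<s$. For $i=j$, this follows from
the order by cardinality. For $i<j$, the inclusion would give
$I\cup V_s\in A_i$, which contradicts $I\cup V_s\in C_j$.

Now consider the $n\times n$ matrix with entries
\[
M_{rs}=\sum_{Z\in\cZ}\one(Z\subseteq V_r)\,(-1)^{|Z|}\,
\one(Z\subseteq V_s^c).
\]
It is a sum of $|\cZ|$ matrices of rank at most one. For $r\le s$, all
subsets of $V_r\setminus V_s$ belong to $\cZ$ by the first fact, and
therefore
\[
M_{rs}=\sum_{Z\subseteq V_r\setminus V_s}(-1)^{|Z|}
=\one(V_r\subseteq V_s)=\one(r=s),
\]
where the last step uses the second fact. Thus, the matrix is
triangular with unit diagonal. Its rank is $n$, and $n\le|\cZ|$.

For independent events, with $B_0$ the sure event, we have
$\Pr(C_i)\Pr(B_i)=\Pr(B)(\Pr(B_{i-1})-\Pr(B_i))$. Summing over $i$
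gives equality.
\end{IEEEproof}

The relation to earlier work is as follows.
\begin{itemize}
\item Since $\Pr(B_i)\ge\Pr(B)+\sum_{j>i}\Pr(C_j)$, \eqref{EQ:corr}
implies Gladkov's inequality \cite{Gladkov23},
\[
\sum_{i<j}\Pr(C_i)\Pr(C_j)\le\Pr(B)\Pr(\mbox{two or more occur}).
\]
The terms discarded in this step are the ones needed for equality under
independence.

\item Conditioning on the intersection and symmetric difference of two
samples is a standard reduction \cite{BF87}. The counting step is an
ordered variant of the Marica--Sch\"onheim inequality on set
differences \cite{MS69}, and it uses the usual triangular-matrix
argument of the linear algebra method \cite{BF92}.
\end{itemize}

\subsection{Number of Transmissions in a Resource}

Fix an ACK-based strategy and a resource. Let $K$ be the number of
transmissions in this resource, and let
\[
g=\uE[K],\quad p_j=\Pr(K=j),\quad J=\uE\Big[\frac1{K+1}\Big].
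\]
Here, $g<\infty$ because $K$ is at most the number of arrivals so far.
For $j\ge0$, define
\[
\epsilon_j=g\Pr(K\le j)-\uE[K\one(K\le j+1)].
\]
In particular, $\epsilon_0=gp_0-p_1$. Both inequalities in the next
lemma become equalities when $K$ is Poisson.

\begin{mylemma} \label{L:two}
We have $\epsilon_j\ge0$ for all $j\ge0$, and
\begin{equation}
p_1J\le p_0(1-p_0).
\label{EQ:key}
\end{equation}
\end{mylemma}
\begin{IEEEproof}
Let the type of a packet be its arrival slot together with its schedule
up to the slot of the resource. There are finitely many types. Their
counts are independent Poisson variables, with means $\nu_x$, say, and
$K$ is a function of these counts.

Replace each type $x$ by $m$ potential packets, each present
independently with probability $\nu_x/m$. As $m\to\infty$, the counts
converge in total variation to the original ones. Since $K$ is at most
the total count, whose second moment is bounded, $g$, $J$, $p_j$, and
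$\epsilon_j$ also converge. It therefore suffices to prove the claims
in the new system with errors of order $\eta=\max_x\nu_x/m$.

Let $A_i$ be the event that potential packet $i$ is present and
transmits in the resource. It is increasing by Lemma~\ref{L:mono},
$\Pr(A_i)\le\eta$, and $K=\sum_i\one(A_i)$. Let $K_i=K-\one(A_i)$.
Harris' inequality \cite{Harris60} states that an increasing event and
a decreasing event have non-positive covariance under a product
measure. Hence,
\begin{align*}
\uE[K\one(K\le j+1)]&=\sum_i\Pr(A_i,\ K_i\le j)\\
&\le\sum_i\Pr(A_i)\Pr(K_i\le j)\\
&\le g(\Pr(K\le j)+\eta).
\end{align*}

Next, average \eqref{EQ:corr} over all orderings of the potential
packets. The event that plays the role of $B_i$ for packet $i$ occurs
exactly when $A_i$ fails and $i$ precedes all $K$ transmitting packets.
Its averaged probability is
\[
\uE\Big[\frac{1-\one(A_i)}{K+1}\Big]\ge J-\eta.
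\]
Since $\sum_i\Pr(C_i)=p_1$ and $\Pr(B)=p_0$, we obtain
$p_1(J-\eta)\le p_0(1-p_0)$.
\end{IEEEproof}

The inequalities $\epsilon_j\ge0$ are the size-bias ordering familiar
from Poisson approximation \cite{DLU12}. The additional inequality
\eqref{EQ:key} bounds all the $\epsilon_j$ in terms of $\epsilon_0$.
This turns the ALOHA throughput formula into an upper bound.

\begin{mylemma} \label{L:small}
If $g\le0.9$, then $p_1\le ge^{-g}$.
\end{mylemma}
\begin{IEEEproof}
Let $\Phi(z)=\uE[(1-z)^K]$. Summing geometric series gives, for
$0<z<1$,
\begin{equation}
\Phi'(z)+g\Phi(z)=\sum_{j\ge0}\epsilon_j\,z(1-z)^j.
\label{EQ:ode}
\end{equation}
Let $w_j=\frac1{(j+1)(j+2)}$, let $\xi_j$ have density $z(1-z)^j/w_j$
on $[0,1]$, and let $m_j=\uE[e^{g\xi_j}]$. The ratio of successive
densities is decreasing in $z$. Thus, $\xi_j$ is stochastically
decreasing in $j$, and $m_0\ge m_1\ge\cdots$.

We have $\Phi(0)=1$, $\Phi(1)=p_0$, and $\int_0^1\Phi(z)dz=J$. We
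integrate \eqref{EQ:ode} as it stands, and again after multiplying it
by $e^{gz}$. Since all terms are non-negative, this yields
\begin{align}
gJ-(1-p_0)&=\sum_j\epsilon_jw_j, \label{EQ:I1}\\
e^gp_0-1&=\sum_j\epsilon_jw_jm_j. \label{EQ:I2}
\end{align}

Suppose that $p_1>ge^{-g}$. Then $g>0$, and $\epsilon_0\ge0$ gives
$p_0>e^{-g}$. By \eqref{EQ:key} and \eqref{EQ:I1},
\[
\sum_j\epsilon_jw_j\le\frac{1-p_0}{p_1}\,\epsilon_0
\le\frac{e^g-1}{g}\,\epsilon_0.
\]
Using $w_0=\frac12$ and $m_j\le m_1$ for $j\ge1$ in \eqref{EQ:I2}, we
get
\[
e^gp_0-1\le\Big(\frac{m_0-m_1}2+m_1\frac{e^g-1}g\Big)\epsilon_0.
\]
It follows that
\begin{equation}
p_1-ge^{-g}=ge^{-g}(e^gp_0-1)-\epsilon_0\le(Q(g)-1)\epsilon_0,
\label{EQ:Q}
\end{equation}
where
\[
Q(g)=\tfrac12ge^{-g}(m_0-m_1)+(1-e^{-g})m_1.
\]
Both $m_1$ and $m_0-m_1$ are power series in $g$ with non-negative
coefficients, because $\uE[\xi_0^r]\ge\uE[\xi_1^r]$ for all $r\ge0$.
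Hence, $Q$ is increasing on $[0,1]$. Explicitly,
\[
m_0=\frac{2(1-(1-g)e^g)}{g^2},\quad
m_1=\frac{6(2+g-(2-g)e^g)}{g^3}.
\]
At $g=0.9$, where $e^g=2.459603\ldots$, we have $m_0<1.862$ and
$1.600<m_1<1.601$. Therefore,
\[
Q(0.9)<0.183\times0.262+0.594\times1.601<0.999.
\]
Thus, \eqref{EQ:Q} gives $p_1\le ge^{-g}$, a contradiction.
\end{IEEEproof}

A strategy may load some resources heavily in order to relieve others.
Hence, we also need a bound for larger $g$. The constant $\sqrt2-1$
below already follows from \cite{Gladkov23}.

\begin{mylemma} \label{L:large}
If $p_1>0$, then
\[
p_1\le\sqrt2-1\quad\mbox{and}\quad g\ge9+\frac{p_1}4-\frac3{p_1}.
\]
\end{mylemma}
\begin{IEEEproof}
Substituting $J\ge p_0+p_1/2$ into \eqref{EQ:key} gives
\[
\frac{p_1^2}2\le p_0(1-p_1-p_0)\le\frac{(1-p_1)^2}4,
\]
which is the first claim. For every integer $K\ge0$,
\[
\frac1{K+1}\ge\frac{1+\one(K=0)}2+\frac{\one(K=1)-K}{12}.
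\]
Indeed, equality holds for $K\le1$, and the difference is
$\frac{(K-2)(K-3)}{12(K+1)}$ for $K\ge2$. Taking expectations and using
\eqref{EQ:key}, we obtain
\[
\frac{p_1}2+\frac{p_1(p_1-g)}{12}\le p_0\Big(1-\frac{p_1}2-p_0\Big)
\le\frac14\Big(1-\frac{p_1}2\Big)^2.
\]
Solving for $g$ gives the second claim.
\end{IEEEproof}

The tangent to the curve $ge^{-g}$ at $g=\gamma$ is
\[
\ell_\gamma(g)=\gamma e^{-\gamma}+(1-\gamma)e^{-\gamma}(g-\gamma).
\]

\begin{mylemma} \label{L:line}
For every $\gamma\in[0,\frac56]$, and with no restriction on $g$, we
have $p_1\le\ell_\gamma(g)$.
\end{mylemma}
\begin{IEEEproof}
For $g\le0.9$, this follows from Lemma~\ref{L:small}, since $ge^{-g}$
is concave on $[0,2]$.

Let $g>0.9$. The derivative of $\ell_\gamma(g)$ with respect to
$\gamma$ is $(\gamma-2)e^{-\gamma}(g-\gamma)<0$, so
\[
\ell_\gamma(g)\ge\ell_{5/6}(g)\ge0.3018+0.0724\,g.
\]
Suppose that $p_1$ exceeds the last expression. Then
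Lemma~\ref{L:large} shows that $p_1\in[0.3669,0.4143]$ and $h(p_1)<0$,
where
\[
h(x)=9+\frac x4-\frac3x-\frac{x-0.3018}{0.0724}.
\]
However, $h$ is concave for $x>0$, $h(0.3669)>0.01$, and
$h(0.4143)>0.3$. Thus, $h$ is positive on this interval, a
contradiction.
\end{IEEEproof}

\section{Minimum Access Delay} \label{S:Delay}

In this section, we derive the lower bound on delay from
Lemma~\ref{L:line} and then construct a matching strategy.

\subsection{A Lower Bound for All ACK-Based Strategies}

\begin{mytheorem} \label{T:conv}
In the model of Section~\ref{S:SM}, the following hold for every
$L\ge1$ and every ACK-based strategy.
\begin{enumerate}
\item[(a)] For every $T\ge1$ with $0<S_T\le\rho^*$, the number of
transmissions per success satisfies $G_T/S_T\ge1/\tilde p(S_T)$.
\item[(b)] If $0<\rho\le\rho^*$, then $\bar D\ge1/\tilde p(\rho)$.
\item[(c)] If $\rho^*<\rho<1/e$, then $\bar D\ge0.91/\tilde p(\rho)$.
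\end{enumerate}
\end{mytheorem}
\begin{IEEEproof}
Since $\ell_\gamma$ is affine, averaging Lemma~\ref{L:line} over the
$LT$ resources gives
\begin{equation}
S_T\le\ell_\gamma(G_T),\qquad 0\le\gamma\le\tfrac56.
\label{EQ:avg}
\end{equation}
For (a), take $\gamma=\gamma(S_T)\le\frac56$. Then
$\ell_\gamma(\gamma)=S_T$ and $\ell_\gamma$ is strictly increasing, so
$G_T\ge\gamma=S_Te^\gamma$.

For (b) and (c), we may assume that $\bar D<\infty$. Let $b_t$ be the
expected number of packets left in the system at the end of slot $t$.
Then $\sum_{t\le T}b_t\le\uE[\Sigma_T]=O(T)$, so $b_T$ is bounded along
a subsequence. On this subsequence,
\[
S_T=\rho-\frac{b_T}{LT}\to\rho.
\]
A packet transmits at most once per slot, so $LTG_T\le\uE[\Sigma_T]$.
Thus, \eqref{EQ:avg} implies that $\rho\le\ell_\gamma(\rho\bar D)$ for
all $\gamma\in[0,\frac56]$. The choice $\gamma=\gamma(\rho)$ gives
$\rho\bar D\ge\gamma(\rho)=\rho/\tilde p(\rho)$, which is (b).

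For (c), the choice $\gamma=\frac56$ gives
\[
\rho\bar D\ge\tfrac56+6e^{5/6}(\rho-\rho^*).
\]
The right-hand side is affine in $\rho$. It equals $\gamma(\rho^*)$ at
$\rho^*$, and it equals $0.912\ldots$ at $1/e$, where $\gamma(1/e)=1$.
The function $\gamma(\rho)$ is convex, as the inverse of an increasing
concave function. Hence, the right-hand side is at least
$0.91\gamma(\rho)$ on the whole interval.
\end{IEEEproof}

For example, at $\rho=0.1$, $0.2$, $0.3$, and $0.36$, the mean delay of
any ACK-based strategy is at least $1.118$, $1.295$, $1.631$, and
$2.239$ slots, respectively. Note that (a) requires neither stability
nor a steady state, and it allows packets to be dropped. It is
therefore also a bound on the transmission energy per delivered packet.

\subsection{Framed Fast Retrial}

With an unbounded population and a fixed $L$, plain fast retrial is
unstable \cite{Choi20}. It does, however, behave well over any fixed
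horizon when the pool is large. The next lemma is a standard law of
large numbers, which we prove for completeness.

\begin{mylemma} \label{L:lln}
Run fast retrial on $n$ preambles from an empty system, with Poisson
arrivals of mean $(\rho'+o(1))n$ per slot, where $0<\rho'<1/e$. Let
$X_t$ be the number of transmissions in slot $t$. For each fixed $t$,
as $n\to\infty$, $X_t/n$ converges in probability to a constant
$x_t\le\gamma(\rho')$. Moreover, $\uE[X_t/n]\to x_t$ and
$\uE[e^{X_t/(5n)}]\to e^{x_t/5}$.
\end{mylemma}
\begin{IEEEproof}
Given $X_t$, the number of successes has mean $X_t(1-1/n)^{X_t-1}$.
Changing one preamble choice changes this number by at most $2$, so its
variance is at most $2X_t$ by the Efron--Stein inequality. By induction,
$X_t/n\to x_t$ in probability, where
\[
x_1=\rho',\qquad x_{t+1}=\rho'+x_t(1-e^{-x_t}).
\]
This map is increasing and has the fixed point
$\gamma(\rho')\ge\rho'$. Hence, $x_t\le\gamma(\rho')$. Finally, $X_t$
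is at most the total number of arrivals in $t$ slots, so
$\uE[e^{X_t/n}]$ is bounded in $n$. The last two claims follow by
uniform integrability.
\end{IEEEproof}

Accordingly, we restart fast retrial periodically and move the
remaining packets to a small overflow pool. The overflow pool is
organized in a tree of time windows, an idea taken from \cite{GMPS00}.

Fix $\delta\in(0,1)$ with $\rho'=\rho/(1-\delta)<1/e$, a number
$\kappa\in(0,0.1]$, and integers
\begin{equation}
H\ge\frac{80}{\delta\kappa}\ln\frac1\kappa,\qquad F\ge2H.
\label{EQ:H}
\end{equation}
Reserve $\lceil\delta L\rceil$ preambles as the overflow pool, and call
the others the main pool. Divide time into frames of $F$ slots,
numbered $1,2,\ldots$. In every frame, the overflow resources in the
first $H$ slots belong to level $0$. Those in the next $H$ slots belong
to level $j\ge1$ if the frame number is an odd multiple of $2^{j-1}$.
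\emph{Framed fast retrial} operates as follows.
\begin{itemize}
\item A new packet uses fast retrial in the main pool until it succeeds
or its frame ends.

\item A packet left over from frame $f$ makes one attempt, in a uniform
random level-$0$ resource of frame $f+1$.

\item For $j\ge1$, partition the frames into consecutive groups of
$4^j$. Consider a packet that arrived in the group ending with frame
$f$. If it fails at level $j-1$, it makes one attempt, in a uniform
random level-$j$ resource of frames $f+4^j+1,\ldots,f+2\cdot4^j$.
\end{itemize}
Each window in the last step starts after the level-$(j-1)$ attempts of
its group have ended. At a given level, different groups have disjoint
windows. For every $j\ge0$, a group has exactly
\[
R_j=2^jH\lceil\delta L\rceil
\]
level-$j$ resources, where a level-$0$ group is a single frame. The
schedule of a packet depends only on its arrival slot and private
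randomness, so this is an ACK-based strategy.

\begin{mylemma} \label{L:over}
Let $N_j$ be the number of packets of a given group of $4^j$ frames
that reach level $j$. For all sufficiently large $L$,
\[
\uE[N_j]\le10L(5\kappa)^j\quad\mbox{for every $j\ge0$}.
\]
\end{mylemma}
\begin{IEEEproof}
Let $\theta_j=(1+2^{-j})/(10L)$ and $\psi_j=\uE[e^{\theta_jN_j}]-1$.
Since $N_0\le X_F$, Lemma~\ref{L:lln} applied to the main pool gives
$\psi_0\le1$ for large $L$.

Let $Y$ be the number of the $N_j$ packets that fail at level $j$. We
claim that
\begin{equation}
\uE[e^{\theta_{j+1}Y}\,|\,N_j=n]-1\le\kappa(e^{\theta_jn}-1).
\label{EQ:contr}
\end{equation}
Suppose first that $n\le\kappa R_j/4$, and place the packets one at a
time. Each chooses an occupied resource with conditional probability at
most $n/R_j$, and $Y$ is at most twice the number of such choices.
Since $\theta_{j+1}\le\theta_j$ and $e^{2\theta_j}-1\le4\theta_j$,
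\[
\uE[e^{\theta_{j+1}Y}\,|\,N_j=n]
\le\Big(1+\frac{4\theta_jn}{R_j}\Big)^n\le e^{\kappa\theta_jn}.
\]
Then \eqref{EQ:contr} follows from the convexity of the exponential. If
$n>\kappa R_j/4$, then \eqref{EQ:H} gives
\[
(\theta_j-\theta_{j+1})n\ge\frac{\kappa H\delta}{80}\ge\ln\frac1\kappa,
\]
and \eqref{EQ:contr} follows from $Y\le n$.

Different level-$j$ groups have independent arrivals and use disjoint
resources up to level $j$. Thus, $N_{j+1}$ is a sum of four independent
copies of $Y$, and
\[
\psi_{j+1}\le(1+\kappa\psi_j)^4-1\le5\kappa\psi_j
\]
whenever $\psi_j\le1$. By induction, $\psi_j\le(5\kappa)^j$. The lemma
follows from $\uE[N_j]\le\psi_j/\theta_j$.
\end{IEEEproof}

\begin{mytheorem} \label{T:ach}
Let $0<\rho<1/e$ and $\varepsilon>0$. The parameters of framed fast
retrial can be chosen so that, for all sufficiently large $L$, every
packet is delivered with probability $1$ and
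$\bar D\le1/\tilde p(\rho)+\varepsilon$.
\end{mytheorem}
\begin{IEEEproof}
A packet that is never delivered reaches every level. Since
$\uE[N_j]\to0$, there is almost surely no such packet.

Consider the packets that arrive in one frame. By Lemma~\ref{L:lln},
their expected total time in the main pool is at most
\[
F(1-\delta)L\,(\gamma(\rho')+o(1))
=\rho LF\Big(\frac1{\tilde p(\rho')}+o(1)\Big).
\]
A packet makes its level-$0$ attempt within $H$ slots of the end of its
frame. For $j\ge1$, it makes its level-$j$ attempt within $3\cdot4^jF$
slots of the end of its frame. By symmetry, each frame of a group
contributes $4^{-j}\uE[N_j]$ packets to level $j$ on average. Hence,
the expected total additional time for the packets of one frame is at
most
\[
H\,\uE[N_0]+3F\sum_{j\ge1}\uE[N_j]\le10HL+300\kappa FL.
\]
A frame has $\rho LF$ arrivals on average, so
\[
\limsup_{L\to\infty}\bar D\le\frac1{\tilde p(\rho')}
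+\frac{10H}{\rho F}+\frac{300\kappa}{\rho}.
\]
Choose $\delta$ and $\kappa$ small, then $H$ as in \eqref{EQ:H}, and
finally $F$ large. The result follows from the continuity of
$\tilde p$.
\end{IEEEproof}

The fraction of packets that use the overflow pool is at most
$10/(\rho F)$. Thus, for large $F$, almost all packets run plain fast
retrial. Theorems~\ref{T:conv} and~\ref{T:ach} together give the main
result.

\begin{mycor}
In the model of Section~\ref{S:SM}, for $0<\rho\le\rho^*$,
\[
\inf_{L\ge1}D^*(L,\rho)=\lim_{L\to\infty}D^*(L,\rho)
=\exp(-\uW_0(-\rho)).
\]
\end{mycor}

\section{Concluding Remarks} \label{S:Con}

We determined the minimum mean delay of ACK-based 2-step random access
in the limit of many preambles, for Poisson arrivals at loads up to
$\rho^*>0.36$. In this range, no backoff rule, partition of the
preambles, or hopping pattern improves on the delay given by the
independence approximation for fast retrial, whatever the number of
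preambles. Framed fast retrial approaches this delay as the pool grows.

Several questions remain open. For $\rho^*<\rho<1/e$, our bounds differ
by a factor of at most $1.1$. Extending Lemma~\ref{L:line} to all
$\gamma\le1$ would close this gap, and it would also show that no
ACK-based strategy has a throughput above $1/e$ per preamble. We have
not proved either statement. The exact minimum for a fixed small $L$ is
also not determined here. Finally, the results do not cover delay
tails, feedback about other devices, or a finite population of buffered
devices that can learn from earlier packets.

\begin{thebibliography}{99}

\bibitem{YJChoi06}
Y.-J. Choi, S. Park, and S. Bahk, ``Multichannel random access in OFDMA
wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~24, no.~3,
2006.

\bibitem{Mutairi13}
A. Mutairi, S. Roy, and G. Hwang, ``Delay analysis of OFDMA-Aloha,''
\emph{IEEE Trans. Wireless Commun.}, vol.~12, no.~1, 2013.

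\bibitem{Choi20}
J. Choi, ``On fast retrial for two-step random access in MTC,''
arXiv:2007.12848, 2020.

\bibitem{Dai12}
L. Dai, ``Stability and delay analysis of buffered Aloha networks,''
\emph{IEEE Trans. Wireless Commun.}, vol.~11, no.~8, 2012.

\bibitem{Galinina17}
O. Galinina, A. Turlikov, S. Andreev, and Y. Koucheryavy,
``Multi-channel random access with replications,'' arXiv:1705.04509,
2017.

\bibitem{Gallager85}
R. G. Gallager, ``A perspective on multiaccess channels,'' \emph{IEEE
Trans. Inf. Theory}, vol.~31, no.~2, 1985.

\bibitem{GJKP04}
L. A. Goldberg, M. Jerrum, S. Kannan, and M. Paterson, ``A bound on the
capacity of backoff and acknowledgment-based protocols,'' \emph{SIAM J.
Comput.}, vol.~33, no.~2, 2004.

\bibitem{GL26}
L. A. Goldberg and J. Lapinskas, ``The instability of all backoff
protocols,'' arXiv:2602.21315, 2026.

\bibitem{GMPS00}
L. A. Goldberg, P. D. MacKenzie, M. Paterson, and A. Srinivasan,
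``Contention resolution with constant expected delay,'' \emph{J. ACM},
vol.~47, no.~6, 2000.

\bibitem{Harris60}
T. E. Harris, ``A lower bound for the critical probability in a certain
percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56,
pp.~13--20, 1960.

\bibitem{Kahn22}
J. Kahn, ``A note on positive association,'' arXiv:2210.08653, 2022.

\bibitem{Gladkov23}
N. Gladkov, ``A strong FKG inequality for multiple events,''
arXiv:2305.02653, 2023.

\bibitem{BF87}
J. van den Berg and U. Fiebig, ``On a combinatorial conjecture
concerning disjoint occurrences of events,'' \emph{Ann. Probab.},
vol.~15, no.~1, 1987.

\bibitem{MS69}
J. Marica and J. Sch\"onheim, ``Differences of sets and a problem of
Graham,'' \emph{Canad. Math. Bull.}, vol.~12, 1969.

\bibitem{BF92}
L. Babai and P. Frankl, \emph{Linear Algebra Methods in Combinatorics}.
University of Chicago, 1992.

\bibitem{DLU12}
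F. Daly, C. Lef\`evre, and S. Utev, ``Stein's method and stochastic
orderings,'' \emph{Adv. Appl. Probab.}, vol.~44, no.~2, 2012.

\end{thebibliography}
\end{document}
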